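# Few recourse solutions suffice in min-max-min robust optimization with convex uncertainty and perturbed nominal costs

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how many solutions must be prepared in min-max-min robust optimization to match the value of full adaptivity exactly. For linear costs in $n$ variables and a convex uncertainty set, the worst-case answer is of order $n$. We prove that if the nominal costs receive independent Gaussian perturbations of standard deviation $s$, the expected answer is at most $1+\lambda$, with Poisson tails, where $\lambda$ is the Gaussian width of the uncertainty set divided by $s$. This holds for every finite feasible set and every compact convex uncertainty set fixed before the perturbation. For budgeted uncertainty and Laplace perturbations, the corresponding bound does not depend on $n$. Both bounds are asymptotically attained. They extend to finitely many first-stage decisions, and to min-sup-min problems with a certain objective and one uncertain constraint. No bound in terms of widths alone holds when the objective and a constraint are both uncertain.

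The number $\lambda$ is also a sharp computational threshold. For binary problems with a linear optimization oracle and polyhedral cost uncertainty, the perturbed problem with $K\ge(1+\varepsilon)\lambda$ solutions is solved exactly in polynomial time, except with probability exponentially small in $K$. The factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$ unless $\mathcal{NP}=\mathcal{RP}$.

*Key words*: robust optimization, combinatorial optimization, $K$-adaptability, smoothed analysis, Gaussian width

## 1. Introduction

Robust combinatorial optimization looks for a solution whose cost is smallest in the worst scenario of an uncertainty set. Committing to one solution can be expensive, while re-optimizing freely once the scenario is known is often impractical. The min-max-min model of Buchheim and Kurtz (2017) lies between the two: a list of $K$ solutions is prepared, and the best of them is applied. It is a special case of $K$-adaptability (Bertsimas and Caramanis 2010, Hanasusanto et al. 2015). Arslan et al. (2022) add uncertain constraints and non-linear functions, call the resulting model min-sup-min, and solve instances with $K\le 6$ exactly. These models are attractive only if a short list is enough.

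Existing theory guarantees this for exact optimality only in low dimension. Let $K^*$ be the smallest $K$ for which a list of $K$ solutions is as good as the whole feasible set. For linear costs in $n$ variables and a convex uncertainty set of dimension $d\le n$, we have $K^*\le d+1$ (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). Kurtz (2024) extends this bound to costs that are concave in the scenario. He also shows that it is tight up to one unit, already for selecting one item out of $n$.

The complexity picture is similar. The problem reduces to its nominal counterpart when $K\ge n+1$, and is $\mathcal{NP}$-hard for fixed $K$ (Buchheim and Kurtz 2017). Kurtz (2021) obtains algorithms and approximation guarantees for $K$ close to $n$ or proportional to $n$.

The example that needs $n$ solutions relies on nearly equal nominal costs. Since nominal costs are usually estimates, it is natural to ask what happens when an arbitrary instance is perturbed at random, as in smoothed analysis (Spielman and Teng 2004). Known smoothed bounds control the radius within which one solution stays optimal (Beier and Vöcking 2006, Friedlander 2026), or the number of Pareto optima for a fixed number of objectives (Brunsch and Röglin 2015). The first kind applies to very small uncertainty sets, and the second gives counts larger than $n$. To our knowledge, $K^*$ itself has not been analyzed in this model.

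**Our contribution.** We show that, after perturbation, the Gaussian width $w(\Xi)$ of a convex uncertainty set $\Xi$ takes the place of its dimension. Suppose that only the objective, or only one constraint, is uncertain, and that its nominal coefficients have an upper semicontinuous density $p$. Theorem 1 states that
$$
\mathbb E\,(1+t)^{K^*-1}\ \le\ \int_{\mathbb R^n}\max_{\xi\in\Xi}p(c+t\xi)\,dc\qquad\text{for all }t\ge 0 .
$$
The right-hand side does not involve the feasible set. We draw three conclusions.

- Under Gaussian noise of standard deviation $s$, we have $\mathbb E K^*\le 1+w(\Xi)/s$, with Poisson tails. For the budgeted set of Bertsimas and Sim (2003) with budget $\Gamma$, and Laplace noise whose scales are $1/\kappa$ times the maximal deviations, we have $\mathbb EK^*\le 1+\kappa\Gamma$ in every dimension.
- The Poisson law is attained in the limit by a selection problem. If arbitrary finite feasible sets in $\mathbb R^n$ are allowed, $w(\Xi)$ is the best possible coefficient of $1/s$ for every single $\Xi$.
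- For polyhedral cost uncertainty and Gaussian noise, the threshold for exact solution in oracle-polynomial time lies at $K=(1\pm\varepsilon)w(\Xi)/s$ for large $K$, unless $\mathcal{NP}=\mathcal{RP}$ (Theorem 2).

The proof inflates the uncertainty set while shifting the nominal costs so that the optimum is preserved. This multiplies the volume of the set of cost vectors whose optimum lies on a $k$-dimensional face by at least $(1+t)^k$.

Sorting volume by face dimension is the idea behind Steiner's formula. Face dimensions and Gaussian widths are known to be related for Euclidean projections (Meyer and Woodroofe 2000, Amelunxen et al. 2014), whereas our problem has no quadratic term. Eldan and Singh (2018) use a Gaussian objective to reach a face of the cube with many fixed coordinates, and Kalai and Vempala (2005) use the stability of the Laplace density under shifts. The integral above appears in universal coding (Shtarkov 1987). For Gaussian $p$ it is the Wills functional, which we bound by a known inequality.

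**Structure of the paper.** Section 2 defines the problem and proves the upper bounds. Section 3 shows that they are sharp, and Section 4 establishes the computational threshold. Section 5 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and $e_i$ is the $i$-th unit vector. The support function of $\Xi$ is $\sigma(y)=\max_{\xi\in\Xi}\xi^\top y$. The vector $\gamma$ is standard Gaussian, and $w(\Xi)=\mathbb E\,\sigma(\gamma)$. We use the standard bound $w\le\rho\sqrt{2\ln N}$ for the convex hull of $N$ points of norm at most $\rho$.

## 2. Methodological development

In this section, we bound $K^*$ by the dimension of a cell, and then bound the distribution of that dimension.

### 2.1. Problem definition

Let $X\subset\mathbb R^n$ be finite and non-empty. A *list* is a non-empty set $Z\subseteq X$. The min-sup-min problem is
$$
v_K:=\min_{Z:\,|Z|\le K}\ \sup_{\xi\in\Xi}\ \min\{f(\xi,x):x\in Z,\ g_\ell(\xi,x)\le b_\ell\ \ \forall\ell\in[L]\},\tag{1}
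$$
where $\min\emptyset=+\infty$. We also allow finitely many first-stage decisions. Each has its own set $X$ and its own functions, and the outer minimum then chooses among them as well. The fully adaptive value $v_\infty$ is obtained by dropping the bound on $|Z|$, and
$$
K^*:=\min\{K\ge1:v_K=v_\infty\}.
$$

**Assumption 1.** *The set $\Xi\subset\mathbb R^n$ is non-empty, compact and convex. There is one uncertain row,*
$$
r(\xi,x)=h(x)+(c+\xi)^\top x,
$$
*where $h$ is arbitrary and $c$ is common to all first-stage decisions. One of the following holds:*

- *(O) $f=r$ and $L=0$;*
- *(C) $f$ is an arbitrary function of $x$ alone, and the only constraint is $r(\xi,x)\le b$.*

**Assumption 2.** *The vector $c$ is random, with an upper semicontinuous density $p$. All other data are fixed.*

Case (O) is the min-max-min problem. In both cases, certain constraints are part of $X$.

The model includes two kinds of non-linearity besides $h$. First, $x$ may be any vector of features of a solution, since $X$ need not be binary. Second, if $X\subset\mathbb R^n_+$, the deviation may be $u(\zeta)$, where $\zeta$ ranges over a compact convex set and each $u_i$ is continuous and concave. Indeed, any convex combination of vectors $u(\zeta)$ is componentwise at most another such vector, so taking their convex hull as $\Xi$ changes the value of no list.

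**Example 1.** Consider case (O) with $h=0$, $X=\{e_1,\dots,e_n\}$ and $\Xi=\{\xi\ge0:\sum_i\xi_i\le\Delta\}$, where $\Delta>0$. A list of items $I$ has value at least $v$ if and only if $\sum_{i\in I}(v-c_i)^+\le\Delta$. Hence $v_\infty$ solves $\sum_i(v-c_i)^+=\Delta$, and a list attains it exactly when it contains every item with $c_i<v_\infty$. Writing $c_{(1)}\le\dots\le c_{(n)}$ for the sorted costs, we get
$$
K^*\ge K\iff B_K:=\sum_{i<K}\big(c_{(K)}-c_{(i)}\big)<\Delta .\tag{2}
$$
For $c=0$ this gives the worst case $K^*=n$.

### 2.2. From lists to cells

We define a sequence of *blocks* $Y_1,\dots,Y_J$ that does not depend on $c$. In case (O), the blocks are the sets $X$, one for each first-stage decision. In case (C), they are the sets $\{x\in X:f(x)\le\tau\}$, one for each first-stage decision and each value $\tau$ that $f$ takes on its set $X$, sorted by non-decreasing *level* $\tau$.

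For a list $Z$, the minimax theorem gives
$$
R(Z):=\max_{\xi\in\Xi}\min_{x\in Z}r(\xi,x)=\min_{\alpha}\Big\{\sum_{x\in Z}\alpha_xh(x)+c^\top y+\sigma(y):\ y=\sum_{x\in Z}\alpha_xx\Big\},\tag{3}
$$
where $\alpha$ ranges over the probability vectors on $Z$. Let $h_j$ be the convex envelope of $h$ restricted to $Y_j$. Then $R(Y_j)$ equals
$$
R_j(c):=\min_{y\in\operatorname{conv}Y_j}\ h_j(y)+c^\top y+\sigma(y).\tag{4}
$$

The *cells* of block $j$ are the projections of the lower faces, of all dimensions, of $\operatorname{conv}\{(x,h(x)):x\in Y_j\}$. Their relative interiors partition $\operatorname{conv}Y_j$. The function $h_j$ is affine on each cell, and the vertices of a cell are points of $Y_j$ at which $h_j=h$. When $h=0$, the cells are simply the faces of $\operatorname{conv}Y_j$.

The *selected* block is the first $j$ minimizing $R_j(c)$ in case (O), and the first $j$ with $R_j(c)\le b$ in case (C). If the selected block has a unique minimizer in (4), let $k(c)$ be the dimension of the cell that contains it in its relative interior. In every other situation, set $k(c)=0$.

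**Lemma 1.** *For almost every $c$, each problem (4) has a unique minimizer, and $K^*\le1+k(c)$.*

*Proof.* The function $R_j$ is finite and concave, and its superdifferential at $c$ is the set of minimizers of (4). The minimizer is therefore unique exactly where $R_j$ is differentiable, which is almost everywhere (Rockafellar 1970, Theorems 23.5, 25.1 and 25.5).

Let $j$ be selected, and let its minimizer $y$ lie in the relative interior of the cell $F$. By Carathéodory's theorem, $y$ is a convex combination of a set $Z$ of at most $1+\dim F$ vertices of $F$. As $h_j$ is affine on $F$, (3) gives $R(Z)\le R_j(c)$.

In case (O), the value of $Z$ is $R(Z)$ and $v_\infty=R_j(c)$, so $Z$ attains $v_\infty$.

In case (C), a list has value at most $\tau$ if and only if its members with $f(x)\le\tau$ form a list $Z'$ with $R(Z')\le b$. Thus $v_\infty$ is the level of the selected block, and $Z$ attains it. If no block is selected, then $v_\infty=+\infty$ and $K^*=1$. □

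### 2.3. Inflating the uncertainty set

For $t\ge0$, the *$t$-problem* is obtained by replacing $\Xi$ with $(1+t)\Xi$. It has the same blocks and cells. Let $C^t_{j,F}$ be the set of vectors $c$ for which the $t$-problem selects block $j$, and the minimizer in that block is unique and lies in the relative interior of $F$. Let $C^t_\emptyset$ be the set of vectors for which it selects no block.

For fixed $t$, these sets are pairwise disjoint. They are Borel sets, because the block values are continuous in $c$ and the unique minimizers are their gradients.

**Lemma 2.** *Let $t\ge0$ and $\xi\in\Xi$.*

1. *If $c\in C^0_\emptyset$, then $c-t\xi\in C^t_\emptyset$.*
2. *If $c\in C^0_{j,F}$ has minimizer $y$, and $\xi^\top y=\sigma(y)$, then $c-t\xi\in C^t_{j,F}$.*

*Proof.* In any block $i$, the objective of the $t$-problem with nominal vector $c-t\xi$, evaluated at a point $z$, is
$$
\big[h_i(z)+c^\top z+\sigma(z)\big]+t\big[\sigma(z)-\xi^\top z\big].
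$$
The first bracket is the original objective and the second is non-negative. Hence no block value decreases, which proves the first claim.

In the second claim, the second bracket vanishes at $y$. Block $j$ thus keeps its value and its unique minimizer $y$. Since no other block value decreases, $j$ is still selected under either rule. □

**Theorem 1.** *Under Assumptions 1 and 2, let $p_t(c)=\max_{\xi\in\Xi}p(c+t\xi)$. For every $t\ge0$,*
$$
\mathbb E\,(1+t)^{K^*-1}\ \le\ \mathbb E\,(1+t)^{k(c)}\ \le\ \int_{\mathbb R^n}p_t(c)\,dc .\tag{5}
$$

*Proof.* The first inequality is Lemma 1. The function $p_t$ is upper semicontinuous, hence measurable, and
$$
p(c)\le p_t(c-t\xi)\qquad\text{for all }c\in\mathbb R^n,\ \xi\in\Xi.\tag{6}
$$
We claim that, for every block $j$ and each of its cells $F$,
$$
(1+t)^{\dim F}\int_{C^0_{j,F}}p\ \le\ \int_{C^t_{j,F}}p_t .\tag{7}
$$

Let $V$ be the linear space parallel to $F$, let $\pi$ be the orthogonal projection onto $V$, and let $\eta\in V$ be the gradient of $h_j$ along $F$. For $a\in V$, define
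$$
P(a)=\int_{(a+V^\perp)\cap C^0_{j,F}}p,\qquad Q(a)=\int_{(a+V^\perp)\cap C^t_{j,F}}p_t .
$$
These integrals use Lebesgue measure on $a+V^\perp$. An integral over a space of dimension zero is an evaluation.

Fix $a$ such that the fiber $(a+V^\perp)\cap C^0_{j,F}$ is non-empty. For any two vectors in this fiber, the objectives in (4) differ by a constant on $F$, and both unique minimizers lie in $F$. All vectors in the fiber therefore have the same minimizer $y$.

Since $y$ is in the relative interior of $F$, the optimality condition along $F$ provides a subgradient $\xi$ of $\sigma$ at $y$ with $\eta+a+\pi(\xi)=0$. Being such a subgradient means that $\xi\in\Xi$ and $\xi^\top y=\sigma(y)$.

By Lemma 2, the single translation $c\mapsto c-t\xi$ sends the whole fiber into $C^t_{j,F}$. Its image lies above the point
$$
a-t\pi(\xi)=(1+t)a+t\eta .
$$
Translations preserve measure, so (6) yields
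$$
P(a)\le Q\big((1+t)a+t\eta\big).
$$
This also holds when the fiber is empty. The vector $\xi$ no longer appears, so it need not be chosen measurably in $a$. Integrating over $a\in V$ gives $\int_VP\le(1+t)^{-\dim F}\int_VQ$, which is (7) by Tonelli's theorem.

Next, fix any $\xi\in\Xi$. The first claim of Lemma 2 and (6) give $\int_{C^0_\emptyset}p\le\int_{C^t_\emptyset}p_t$. Add this inequality to the sum of (7) over all $j$ and $F$. The sets on the left partition $\mathbb R^n$ up to a null set, so the left side is $\mathbb E(1+t)^{k(c)}$. The sets on the right are disjoint, so the right side is at most $\int p_t$. □

### 2.4. Putting things together

It remains to estimate the integral in (5). For Gaussian noise, we use the inequality of McMullen (1991) in the form given by Vitale (1996): for every non-empty compact convex set $U\subset\mathbb R^n$,
$$
\mathbb E\exp\Big(\max_{u\in U}\big\{\gamma^\top u-\tfrac12\|u\|_2^2\big\}\Big)\le e^{w(U)}.\tag{8}
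$$

**Corollary 1.** *Under Assumptions 1 and 2, consider either of the following models, where $\bar c$ is arbitrary.*

1. *The vector $c$ is Gaussian with mean $\bar c$ and covariance $\Sigma\succ0$, and $\lambda=w(\Sigma^{-1/2}\Xi)$.*
2. *The density of $c$ is proportional to $\exp(-\sum_i|c_i-\bar c_i|/s_i)$, and $\lambda=\max_{\xi\in\Xi}\sum_i|\xi_i|/s_i$.*

*Then $\mathbb E(1+t)^{k(c)}\le e^{t\lambda}$ for all $t\ge0$. In particular, $\mathbb EK^*\le1+\lambda$, and for every positive integer $K\ge\lambda$,*
$$
\mathbb P[v_K\ne v_\infty]\le\mathbb P[k(c)\ge K]\le\exp\Big(-\frac{(K-\lambda)^2}{2K}\Big).\tag{9}
$$

*Proof.* We have $\int p_t=\mathbb E\max_{\xi}p(c+t\xi)/p(c)$. In the first model, writing $c=\bar c-\Sigma^{1/2}\gamma$ turns this into the left side of (8) with $U=t\Sigma^{-1/2}\Xi$. In the second model, the ratio is at most $e^{t\lambda}$ by the triangle inequality. Theorem 1 gives the first claim.

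Since $1+t\,\mathbb Ek(c)\le e^{t\lambda}$, letting $t\to0$ gives $\mathbb Ek(c)\le\lambda$. This proves the bound on the mean, and also (9) when $\lambda=0$. Otherwise, put $\rho=\lambda/K$. Markov's inequality with $1+t=1/\rho$ bounds $\mathbb P[k(c)\ge K]$ by $\exp(K(1-\rho+\ln\rho))$, and $1-\rho+\ln\rho\le-(1-\rho)^2/2$. □

**Example 2.** The budgeted set is $\Xi=\{(\hat c_i\zeta_i)_{i}:\zeta\in[0,1]^n,\ \sum_i\zeta_i\le\Gamma\}$, where $\hat c>0$ and $\Gamma\in[n]$. The underlying polytope of vectors $\zeta$ has at most $(en/\Gamma)^\Gamma$ vertices, each of norm at most $\sqrt\Gamma$. For independent noise, Corollary 1 gives the following bounds, whatever the feasible set.

| Uncertainty set | Noise on $c_i$ | Bound on $\mathbb EK^*-1$ |
|---|---|---|
| Budgeted | Laplace, scale $\hat c_i/\kappa$ | $\kappa\Gamma$ |
| Budgeted | Gaussian, standard deviation $\hat c_i/\kappa$ | $\kappa\Gamma\sqrt{2\ln(en/\Gamma)}$ |
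| Hull of $N$ scenarios of norm at most $\rho$ | Gaussian, standard deviation $s$ | $\rho\sqrt{2\ln N}/s$ |
| Ellipsoid $\{A\zeta:\zeta^\top\zeta\le1\}$ | Gaussian, standard deviation $s$ | $\sqrt{\operatorname{tr}(A^\top A)}/s$ |

For the adaptive shortest path problem, the first line bounds the expected number of routes to prepare independently of the size of the network.

Densities with a sharp edge, such as the uniform density, lead to a different order of growth.

**Corollary 2.** *Under Assumptions 1 and 2, suppose that the $c_i$ are independent with unimodal densities bounded by $\phi$, and that $\Xi\subseteq\{\xi\ge0:\sum_i\xi_i\le\Delta\}$. Then $\mathbb EK^*\le1+\frac52\sqrt{n\phi\Delta}$.*

*Proof.* Write the density of $c_i$ as $\int_0^\phi\mathbf 1_{I_i(\tau_i)}\,d\tau_i$, where the superlevel sets $I_i(\tau_i)$ are intervals whose lengths integrate to one. Then
$$
\int p_t\le\int_{[0,\phi]^n}\operatorname{vol}\Big(\prod_iI_i(\tau_i)-t\Xi\Big)\,d\tau .
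$$
Classify the points of this Minkowski sum by the set $S$ of coordinates that fall below their interval. The shortfalls add up to at most $t\Delta$, so the volume is at most $\sum_S\frac{(t\Delta)^{|S|}}{|S|!}\prod_{i\notin S}|I_i(\tau_i)|$. Hence
$$
\int p_t\le\sum_{j=0}^n\binom nj\frac{(t\phi\Delta)^j}{j!}\le\sum_{j\ge0}\frac{(tn\phi\Delta)^j}{(j!)^2}\le e^{2\sqrt{tn\phi\Delta}}.
$$
Take $t=4$ in Theorem 1, apply Jensen's inequality, and note that $4/\ln5<5/2$. □

## 3. Sharpness of the bounds

In this section, we show that the bounds are attained and that the restriction to one uncertain row is needed.

### 3.1. Selection problem

The function $e^{t\lambda}$ in Corollary 1 is $\mathbb E(1+t)^M$ for a Poisson variable $M$ of mean $\lambda$. This law does occur.

**Proposition 1.** *Fix $\lambda>0$. In Example 1, let the $c_i$ be independent, and either standard Gaussian with $\Delta=\lambda/\sqrt{2\ln n}$, or standard Laplace with $\Delta=\lambda$. As $n\to\infty$, the parameter of Corollary 1 tends to $\lambda$, and $K^*-1$ converges in distribution to a Poisson variable of mean $\lambda$.*

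*Proof.* The first claim is immediate for Laplace noise. For Gaussian noise, it follows from $\mathbb E\max_i\gamma_i^+\sim\sqrt{2\ln n}$.

Fix $K\ge2$. Given $c_{(K)}=-z$, the variable $B_K$ in (2) is a sum of $K-1$ independent overshoots, each distributed as $-z-c_1$ conditioned on $c_1<-z$.

For Laplace noise, $z>0$ with probability tending to one, and the overshoot is then a standard exponential variable. For Gaussian noise, $z/\sqrt{2\ln n}\to1$ in probability. Moreover, $z$ times the overshoot tends in distribution to a standard exponential variable, because the normal distribution function satisfies $\Phi(-z-\tau/z)/\Phi(-z)\to e^{-\tau}$ as $z\to\infty$.

In both cases, $\mathbb P[K^*\ge K]$ tends to the probability that $K-1$ independent standard exponential variables add up to less than $\lambda$. This is the probability that a Poisson variable of mean $\lambda$ is at least $K-1$. □

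By Fatou's lemma, all three terms of (5) then tend to $e^{t\lambda}$. Theorem 1 is thus asymptotically an equality, for every $t$, on a binary problem with budgeted uncertainty.

The order $\sqrt n$ in Corollary 2 is attained as well. With independent uniform costs on $[0,1]$ and $\Delta=1$, we have $\mathbb EB_K=K(K-1)/(2n+2)$. By (2) and Markov's inequality, $K^*\ge\lfloor\sqrt n\rfloor$ with probability at least $1/2$.

### 3.2. Arbitrary uncertainty sets

We next show that the coefficient in the bound $\mathbb EK^*\le1+w(\Xi)/s$ cannot be lowered for any uncertainty set. The feasible sets used here are not binary.

**Proposition 2.** *Let $\Xi\subset\mathbb R^n$ be non-empty, compact and convex, and let $\theta<w(\Xi)$. There is a finite set $X\subset\mathbb R^n$ such that, in case (O) with $h=0$ and $c=s\gamma$, we have $\mathbb EK^*\ge1+\theta/s$ for all large $s$.*

*Proof.* The function $\sigma$ is convex and positively homogeneous, so it is differentiable on a dense subset of the unit sphere. Take a dense sequence in this subset, and let $X_N$ consist of its first $N$ terms. Let $x_N(\gamma)$ minimize $\gamma^\top x$ over $X_N$.

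Almost surely, $x_N(\gamma)\to-\gamma/\|\gamma\|_2$ and $\sigma$ is differentiable at $-\gamma$. The gradient of $\sigma$ is bounded, and continuous on the set where it exists. Dominated convergence gives
$$
\theta_N:=-\mathbb E\,\gamma^\top\nabla\sigma(x_N(\gamma))\ \longrightarrow\ \mathbb E\,\sigma(-\gamma)=w(\Xi).
$$
Fix $N$ with $\theta_N>\theta$, and set $X=X_N$.

For $x\in X$, let $D_x$ be the cone of linear objectives that $x$ minimizes over $X$. These cones partition $\mathbb R^n$ up to a null set. We have $K^*=1$ exactly when some $x\in X$ solves (4), that is, when $c+\nabla\sigma(x)\in D_x$ for some $x$. With $\psi$ the standard Gaussian density, a Taylor expansion in $1/s$ gives
$$
\mathbb P[K^*=1]\le\sum_{x\in X}\int_{D_x}\psi\big(z-\nabla\sigma(x)/s\big)\,dz=1-\frac{\theta_N}{s}+O(s^{-2}).
$$
Hence $\mathbb P[K^*\ge2]\ge\theta/s$ for all large $s$. □

### 3.3. Two uncertain rows

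**Proposition 3.** *There are binary min-sup-min instances with an uncertain objective and one uncertain constraint, in which the deviations of each row range over a unit segment and all nominal coefficients are independent standard Gaussians, such that $K^*\to\infty$ in probability as $n\to\infty$.*

*Proof.* Use coordinates $0,\dots,n$. Let $X=\{e_0+e_i:i\in[n]\}$, $\xi\in[0,1]$, and
$$
f(\xi,x)=c^\top x-\xi x_0,\qquad g(\xi,x)=a^\top x+\xi x_0\le b .
$$
The variables $\rho_i=(c_i+a_i)/2$ and $q_i=(c_i-a_i)/2$, for $i\in[n]$, are independent Gaussians. Choose $b$ with $\mathbb P[\rho_1\le b]=1/n$, and fix $\varepsilon>0$. Gaussian tails give $n\mathbb P[\rho_1<b-\varepsilon]\to0$ and $n\mathbb P[\rho_1\le b+\varepsilon]\to\infty$.

Condition on $a_0$, and cover $[a_0+\varepsilon,a_0+1+3\varepsilon]$ by finitely many consecutive intervals of length $\varepsilon$. With probability tending to one, all $\rho_i$ are at least $b-\varepsilon$, and each interval contains some $q_i$ with $\rho_i\le b+\varepsilon$.

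For every $\xi$, there is then an item with $\rho_i\le b+\varepsilon$ and $q_i-a_0-\xi\in[\varepsilon,3\varepsilon]$. It is feasible for $\xi$ and costs at most $c_0+a_0+b+4\varepsilon$, so this number bounds $v_\infty$.

Item $i$ is feasible and costs at most $v_\infty$ only if $c_0+c_i-v_\infty\le\xi\le b-a_0-a_i$. This interval has length at most $2b+4\varepsilon-2\rho_i\le6\varepsilon$. A list attaining $v_\infty$ must cover $[0,1]$ with such intervals, so $K^*\ge1/(6\varepsilon)$. □

## 4. Computational threshold

In this section, we consider case (O) with $h=0$ and no first-stage decision. The set $X\subseteq\{0,1\}^n$ is given by an oracle that minimizes any linear function over it. The set $\Xi$ is a polytope given by a rational linear system, possibly with auxiliary variables. The costs are $c=\bar c+s\gamma$, with $\bar c$ and $s>0$ rational, and $\lambda=w(\Xi)/s$.

As in Beier and Vöcking (2006), an algorithm reads the binary digits of $c$ on demand. Polynomial time means polynomial in $K$ and in the size of the deterministic data.

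**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and consider the instances just described.*

1. *There is an oracle-polynomial-time algorithm that, whenever $K\ge(1+\varepsilon)\lambda$, returns an optimal list for (1) with probability at least $1-2e^{-\varepsilon^2K/8}$.*
2. *Let $K_0$ be any constant. Unless $\mathcal{NP}=\mathcal{RP}$, no randomized oracle-polynomial-time algorithm returns an optimal list with probability at least $1/2$ on every instance with $K\ge\max\{K_0,(1-\varepsilon)\lambda\}$.*

The algorithm in part 1 is that of Buchheim and Kurtz (2017), whose guarantee required $K\ge n+1$. What is new is the bound on the length of its output. Part 2 is proved in Appendix A.

*Proof of part 1.* Problem (4) amounts to minimizing $c^\top y+\tau$ over the polyhedron
$$
E=\{(y,\tau):y\in\operatorname{conv}X,\ \tau\ge\sigma(y)\}.
$$
The vertices of $E$ have encoding length at most some polynomially bounded $\ell$. There are at most $2^{\ell+1}$ of them, and any two differ by at least $2^{-2\ell}$ in some coordinate of $y$. The difference of their objective values is therefore Gaussian with standard deviation at least $s2^{-2\ell}$.

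By a union bound, with probability at least $1-e^{-K}$, all these differences exceed $\mu=se^{-K}2^{-4\ell-2}$ in absolute value. Rounding each $c_i$ to within $\mu/(2n)$ then preserves the optimal vertex, and needs only polynomially many digits.

We solve the rounded linear program by the ellipsoid method, and write its solution $y$ as a positive convex combination of affinely independent points of $X$. Both steps take oracle-polynomial time (Grötschel et al. 1988, Theorems 6.4.9 and 6.5.11).

These points lie in the smallest face of $\operatorname{conv}X$ containing $y$, so there are at most $1+k(c)$ of them. By (3), they form a list of value $v_\infty$. Since $K-\lambda\ge\varepsilon K/2$, inequality (9) shows that $1+k(c)\le K$ except with probability $e^{-\varepsilon^2K/8}$. The list is then optimal for (1). □

## 5. Concluding remarks

In this paper, we bound the number of recourse solutions needed for exact optimality when one row is subject to convex uncertainty and its nominal coefficients are perturbed. The bound depends on the size of the uncertainty set relative to the noise, and not on the feasible set. For Gaussian noise the relevant quantity is $w(\Xi)/s$, which also marks the threshold of tractability for polyhedral cost uncertainty.

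The results concern the perturbed instance, with $\Xi$ fixed beforehand. They improve on the classical bound when $\lambda$ is smaller than the dimension of $\Xi$.

Three questions remain open. We do not treat non-convex sets, such as the discrete budgeted set. The two rows in Proposition 3 depend on the same parameter, so a positive result may still hold when each row has its own uncertainty set. Finally, our hardness proof uses a general polytope, and the budgeted set may be easier below the threshold.

## Appendix A: Proof of part 2 of Theorem 2

We reduce from 3-SAT with $m$ variables and three distinct literals per clause. Adding unused variables makes $m$ as large as needed, and all limits below are for $m\to\infty$. A copy of Example 1 will account for almost all of the width and occupy $K-1$ places of the list. The last place will have to hold a satisfying assignment.

**The instance.** Set
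$$
\delta=\varepsilon/4,\qquad K=m^3,\qquad N=K^{\lceil2/\delta\rceil},\qquad a=(1-\delta)\sqrt{2\ln N},
$$
and let $\Delta$ be an integer between $(1+2\delta)K/a$ and $(1+2\delta)K/a+2$.

There are $N$ item coordinates, a marker coordinate $0$, and one coordinate for each of the $2m$ literals. Let $A$ be the set of incidence vectors of the true literals of an assignment, and put
$$
X=\{e_1,\dots,e_N\}\cup\{e_0+z:z\in A\}.
$$
Linear optimization over $X$ takes a linear number of operations, so the oracle can be simulated.

The uncertainty set is $\Xi=\Xi_1\times\Xi_2$. On the marker and item coordinates,
$$
\Xi_1=\Big\{\xi\ge0:\ \xi_0\le2m^2,\ \ \frac{\xi_0}{m^2}+\sum_{i\in[N]}\xi_i\le\Delta\Big\}.
$$
On the literal coordinates, $\Xi_2$ is the convex hull of the vectors $5m\chi_C$, where $\chi_C$ indicates the negations of the three literals of clause $C$. We take $s=1$, $\bar c_0=-m^2$, and all other means equal to zero.

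Gaussian width is monotone under inclusion and additive over products, so
$$
\lambda\le\Delta\sqrt{2\ln(N+1)}+2m^2+10m^2=\Big(\frac{1+2\delta}{1-\delta}+o(1)\Big)K.
$$
Since $(1-\delta)/(1+2\delta)>1-3\delta$, we have $K\ge\max\{K_0,(1-\varepsilon)\lambda\}$ for large $m$.

**A likely event.** Define $c_{(i)}$ and $B_K$ from the $N$ item costs, as in (2). The expected number of item costs below $-a$ is $N^{1-(1-\delta)^2-o(1)}\ge N^\delta\ge K^2$. Hence $c_{(K)}\le-a$ with probability $1-o(1)$.

Given $c_{(K)}=-u\le-a$, each of the $K-1$ independent overshoots making up $B_K$ exceeds $\tau$ with probability $\Phi(-u-\tau)/\Phi(-u)\le e^{-a\tau}$. By comparison with exponential variables and the law of large numbers, $B_K\le(1+\delta)K/a$ with probability $1-o(1)$. Together with standard Gaussian estimates, this shows that with probability $1-o(1)$,
$$
B_K\le\Delta-\frac{\delta K}{a},\qquad|c_{(K)}|\le m-1,\qquad|c_0+m^2|\le m,\qquad\sum_{\text{literals }l}|c_l|\le2m .\tag{10}
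$$
We assume (10) from now on.

**The value of a list.** For non-empty $A'\subseteq A$, let
$$
H(A')=\max_{\xi\in\Xi_2}\min_{z\in A'}(c+\xi)^\top z\ \in[-2m,17m].
$$
The product $\chi_C^\top z$ counts the false literals of $C$. Thus $H(\{z\})\le12m$ if $z$ satisfies the formula, and $H(\{z\})\ge13m$ otherwise.

Consider a list $Z$ made of items $I\subseteq[N]$ and assignments $A'\subseteq A$, and let $|v|\le m$. If $A'\neq\emptyset$, the smallest marker deviation with which the adversary can raise all these assignments to cost $v$ is
$$
v-c_0-H(A')\in[m^2-19m,\ m^2+4m]\subset(m^2/2,\ 2m^2).
$$
Therefore $Z$ has value at least $v$ if and only if $\beta_Z(v)\le\Delta$, where
$$
\beta_Z(v)=\sum_{i\in I}(v-c_i)^++\frac{v-c_0-H(A')}{m^2}.
$$
The last term is omitted when $A'=\emptyset$, and otherwise lies in $(1/2,2)$.

**Optimal lists.** Let $z^*$ minimize $H(\{z\})$, and let $Z^*$ consist of $e_0+z^*$ and the $K-1$ cheapest items. Since $a\to\infty$ and $a=O(\sqrt{\ln m})$, for large $m$ we have
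$$
\beta_{Z^*}\big(c_{(K)}+\tfrac{20}{m}\big)\le B_K+20m^2+2\le\Delta<\frac{K-1}2\le\beta_{Z^*}\big(c_{(K)}+\tfrac12\big).
$$
The function $\beta_{Z^*}$ is continuous and strictly increasing. The value $v^*$ of $Z^*$ therefore satisfies
$$
\beta_{Z^*}(v^*)=\Delta,\qquad \tfrac{20}{m}\le v^*-c_{(K)}\le\tfrac12 ,
$$
and in particular $|v^*|<m$. Any list with $\beta_Z(v^*)<\Delta$ has value greater than $v^*$, by continuity. For a list of at most $K$ solutions, comparison with $Z^*$ shows that this happens in each of the following cases.

- The list has no assignment. It loses a term larger than $1/2$, and gains at most $v^*-c_{(K)}\le1/2$ from an additional item.
- It has at least two assignments, and hence at most $K-2$ items. It loses at least $v^*-c_{(K-1)}\ge20/m$ on the items, and gains at most $19/m$ on the last term.
- It has exactly one assignment $z$, and $H(\{z\})>H(\{z^*\})$. It loses on the last term and gains nothing on the items.

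Every optimal list thus contains exactly one assignment, and that assignment minimizes $H(\{z\})$. If the formula is satisfiable, it is a satisfying assignment.

Suppose now that the algorithm excluded by part 2 exists. The instance has polynomial size, and the digits of $c$ that the algorithm reads can be sampled in polynomial time with exponentially small error in total variation. We run the algorithm, and accept if its list contains a satisfying assignment. This never accepts an unsatisfiable formula, and accepts a satisfiable one with probability at least $1/2-o(1)$. Hence $\mathcal{NP}=\mathcal{RP}$. □
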